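\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Otil}{\tilde{\mathcal{O}}}
\newcommand{\Ch}{\mathcal{T}}
\newcommand{\VP}{\mathcal{V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\secref}[1]{Section~\ref{#1}}
\newcommand{\subsecref}[1]{Subsection~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Theorem~\ref{#1}}
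\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\val}{val}

\title{Quantum Matrix-Vector Algorithms for SVD and PCA:\\ Completeness of Traces and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study what can be learned about a symmetric $d\times d$ matrix from matrix-vector products, which may be taken in quantum superposition. Our main result is that once the matrix is padded by a fixed diagonal block, $T$ products reveal nothing about its spectrum beyond approximate traces of polynomials of degree $\Ocal(T\log(dT))$. Conversely, such traces can be measured. This determines the cost of distinguishing any two padded spectra up to logarithmic factors, and the cost of every decision problem about them up to a square. We also show that the two halves of the SVD behave very differently. All $d$ eigenvalues can be found to accuracy $\epsilon$ with $\Otil(1/\epsilon)$ products, whereas classical algorithms need $\Omega(d)$ even for constant $\epsilon$. For the $k$ leading eigenvectors, in contrast, the block Lanczos method is optimal even among quantum algorithms.
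\end{abstract}

\section{Introduction}

Given a $d\times n$ data matrix $X$, principal component analysis (PCA) asks for the eigenvalues $s_1\geq\ldots\geq s_d$ of $A=\frac1n XX^\top$, and for a matrix $V_k$ of $k$ leading eigenvectors, namely a solution of
\begin{equation}\label{eq:pca}
\max_{W\in\reals^{d\times k}:W^\top W=I}\Tr(W^\top AW).
\end{equation}
This amounts to a partial singular value decomposition (SVD) of $X$. In large problems $A$ is never formed, and the basic operation is a product $\bx\mapsto A\bx$, which takes one pass over the data. Our concern is how many such products are needed.

Shamir \cite{shamir} analyzed a block stochastic method for \eqref{eq:pca}, and asked how far the dependence on the eigengap $\lambda=s_k-s_{k+1}$ can be improved. Faster methods that sample columns of $X$ soon followed \cite{garber,lazysvd}. Among methods that only multiply by $A$, the benchmark is block Lanczos (see \cite{musco}). When $s_1\leq 1$, it finds $V_k$ up to error $\epsilon$ with a number of products of order
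\begin{equation}\label{eq:lanczos}
\min\left\{d~,~\frac{k}{\sqrt{\lambda}}\log\frac{d}{\epsilon}\right\}.
\end{equation}
Classical algorithms cannot do much better. Simchowitz, El Alaoui and Recht \cite{ser} proved an $\Omega(k\log(d)/\sqrt\lambda)$ lower bound when $d$ is polynomially large in $k/\lambda$. Braverman et al.\ \cite{bhsw} proved an $\Omega(d)$ bound at high accuracy, and Zhang et al.\ \cite{zhang} recently treated low-rank approximation.

These results leave two issues open. First, a quantum computer can run a circuit for $A\bx$ on a superposition of inputs, and the classical arguments then break down. Childs, Hung and Li \cite{chl} introduced this query model, proved lower bounds over finite fields, and asked what happens over the reals. Childs \cite{childs} and Augustino et al.\ \cite{augustino} recently obtained real lower bounds that are nearly linear in $d$, for problems at high accuracy. Iterative methods, however, are used when far fewer than $d$ products are available. Second, each of the bounds above is tailored to one problem. One would like a description of \emph{everything} that $T$ products can reveal about a spectrum, in the way that polynomial degree describes the quantum complexity of all symmetric Boolean functions \cite{beals}.

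We address both issues, with the following results:
\begin{itemize}
\item In \secref{sec:complete}, we show that traces are complete. On suitably padded inputs, the output distribution of every $T$-query quantum algorithm is, up to a small error, a Lipschitz function of the traces of polynomials of degree $\Ocal(T\log(dT))$. We also give algorithms that measure these traces. Together, they yield an explicit formula for the cost of distinguishing two arbitrary padded spectra, tight up to logarithmic factors.
\item In \secref{sec:values}, we show that the entire spectrum can be found to accuracy $\epsilon$ with $\Otil(1/\epsilon)$ quantum queries, and that $\Omega(\min\{d,1/\epsilon\})$ are necessary. Classically, $\Omega(k)$ queries are needed just to estimate $s_k$ to constant accuracy, for $k<d/4$.
\item In \secref{sec:vectors}, we show that the same is far from true for eigenvectors. Every factor in \eqref{eq:lanczos}, including $k$, is necessary for quantum algorithms. The bound is tight up to a constant, except in a narrow range of parameters where a logarithmic gap remains.
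\end{itemize}
We count products with the whole matrix $A$. In particular, our results do not settle the question of \cite{shamir} for methods that sample individual columns.

\section{Preliminaries and the Query Model}\label{sec:prelim}

Input matrices are real and symmetric, with spectral norm $\norm{A}_{sp}\leq 1$. The Frobenius norm is $\norm{\cdot}_F$. We write $A\oplus R$ for a block-diagonal matrix, and call $OAO^\top$, with $O$ orthogonal, a \emph{conjugate} of $A$. The Chebyshev polynomial of degree $n$ is $\Ch_n$. The notation $\Otil(\cdot)$ hides factors that are polylogarithmic in all parameters. For a polynomial $f$, let
\[
\Lip(f)=\max_\theta\left|\frac{d}{d\theta}f(\cos\theta)\right|,\qquad
\TV(f)=\int_{-1}^1|f'(x)|\,dx~\leq~\pi\Lip(f).
\]

A quantum algorithm acts on a finite-dimensional space. One register has basis states $\ket{\bx}$, indexed by an arbitrary finite set of vectors in $\reals^d$. A \emph{query} is a unitary
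\begin{equation}\label{eq:query}
\sum_{\bx}\ket{\bx}\langle\bx|\otimes U(\bx,A\bx),
\end{equation}
where $U$ is any Borel map into the unitaries on the other registers. Between queries the algorithm applies unitaries that do not depend on $A$, and at the end it measures. It may also use classical randomness, and it must succeed with probability at least $2/3$ on every valid input.

Our lower bounds hold in this generality, which includes phase queries and classical algorithms of any finite precision. Our algorithms only use the query $\ket{\bx,\by}\mapsto\ket{\bx,\by~\mathrm{xor}~\widetilde{A\bx}}$, where $\widetilde{A\bx}$ is a fixed-point approximation of $A\bx$ with logarithmically many bits per coordinate.

For an algorithm that accepts or rejects, $P(A)$ denotes its acceptance probability on a uniformly (Haar) random conjugate of $A$. This depends only on the multiset $\Lambda$ of eigenvalues of $A$, so we also write $P(\Lambda)$. We write $\Lambda\pm2[z]$ for $\Lambda$ with two copies of $z$ added or removed.

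\section{The Completeness of Traces}\label{sec:complete}

A standard way to study a spectrum is through its moments (e.g.\ \cite{kong,bkm}). We measure how well moments of degree at most $K$ separate two $d\times d$ matrices by
\[
\Delta_K(A,A')=\max\big\{\Tr f(A)-\Tr f(A')~:~\deg f\leq K,~\Lip(f)\leq1\big\}.
\]
The traces are not divided by $d$, so a single eigenvalue can affect $\Delta_K$. Our main theorem says that no algorithm can separate the matrices in any other way.

\begin{theorem}\label{thm:main}
Let $d,T\geq1$ be integers and $L=\lceil\log_2(2dT)\rceil$. There are an integer $K=\Ocal(TL)$ and an explicit diagonal matrix $R$, with $\Ocal(TL^2)$ rows and $\norm{R}_{sp}\leq1$, such that the following holds. For every $T$-query quantum algorithm, and all symmetric $d\times d$ matrices $A,A'$ of spectral norm at most $1$,
\[
\big|P(A\oplus R)-P(A'\oplus R)\big|~\leq~13\,T\,\Delta_K(A,A')+\frac1{100}.
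\]
\end{theorem}

Since any event can be declared accepting, the bound also applies to the total variation distance between the output distributions. Some padding is necessary: one precise query distinguishes $0$ from $\delta I$ for any $\delta>0$, while $\Delta_K\to0$ as $\delta\to0$. The block $R$ spreads eigenvalues over all of $[-1,1]$, which prevents the algorithm from zooming in on a small part of it.

The proof appears in \subsecref{subsec:main}. It starts from the fact that a query interacts with $A$ only through low-rank matrices, which also underlies the lower bounds in \cite{chl,childs,augustino}. We show that as a consequence, $P$ obeys every linear identity satisfied by the products $\prod_iq(s_i)^{-1/2}$, where $q$ is a polynomial of degree $4T$. Such identities express derivatives of $P$, of high order, through values of $P$ at other spectra, and those values lie in $[0,1]$. It follows that the gradient of $P$ is nearly a low-degree polynomial evaluated at the eigenvalues. We then move from $A$ to $A'$ along a path on which the low-degree traces change at a constant rate.

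The converse is that a quantum algorithm can measure these traces.

\begin{theorem}\label{thm:alg}
Let $K\geq1$ and $\eta\in(0,1]$.
\begin{enumerate}
\item Given a polynomial $f$ with $\deg f\leq K$ and $\Lip(f)\leq1$, one can estimate $\Tr f(A)$ to within $\eta$ using $\Otil(K+1/\eta)$ quantum queries.
\item Using $\Otil(K/\eta)$ quantum queries, one can output a linear functional $\hat t$ such that $|\hat t(f)-\Tr f(A)|\leq\eta\TV(f)$ simultaneously for all polynomials $f$ of degree at most $K$.
\end{enumerate}
\end{theorem}

The proof appears in \subsecref{subsec:alg}. A classical random probe $\bx^\top f(A)\bx$ typically fluctuates by order $\sqrt d$. We instead use a Gaussian superposition of probes, and a sequence of operations that returns it to itself, multiplied by the phase $e^{-i\Tr f(A)}$. This differs from quantum methods that sample one eigenvalue at a time (e.g.\ \cite{glm}), which estimate $\frac1d\Tr f(A)$.

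The two theorems combine as follows.

\begin{corollary}\label{cor:main}
Let $\mathcal Y,\mathcal N$ be nonempty sets of symmetric $d\times d$ matrices of spectral norm at most $1$, both closed under conjugation, and suppose that
\[
\tau~=~\sup_{A\in\mathcal Y,\,A'\in\mathcal N}~\min_{K\geq1}\left\{K+\frac1{\Delta_K(A,A')}\right\}
\]
is finite. There is a diagonal $R$ with $\Ocal(\tau\log(2d\tau))$ rows for which the following holds. Given a conjugate of $A\oplus R$, deciding whether $A\in\mathcal Y$ or $A\in\mathcal N$ requires $\Omega(\tau/\log(2d\tau))$ quantum queries, and $\Otil(\tau^2)$ suffice. If each set is a single conjugacy class, then $\Otil(\tau)$ suffice. The upper bounds also hold without padding.
\end{corollary}

\begin{proof}
Pick a pair $A,A'$ for which the minimum is at least $\tau/2$, and let $T=\lfloor c\tau/\log(2d\tau)\rfloor$ for a small constant $c$. If $T=0$ the lower bound is trivial. Otherwise, take $K,R$ from \thmref{thm:main}. Then $K\leq\tau/4$, so $\Delta_K(A,A')\leq4/\tau$. The two acceptance probabilities differ by at most $52T/\tau+1/100<1/3$, so $T$ queries do not suffice.

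For the upper bounds, let $K=\lfloor\tau\rfloor$. Since $\Delta_K$ increases with $K$, every pair has $\Delta_K\geq1/\tau$. The traces of $R$ are known and can be subtracted. Apply the second part of \thmref{thm:alg} with $\eta=1/(10\tau)$. This estimates $\Tr f(A)$ to within $1/(3\tau)$ whenever $\deg f\leq K$ and $\Lip(f)\leq1$. Such estimates cannot be consistent both with a member of $\mathcal Y$ and with a member of $\mathcal N$. For two conjugacy classes, it is enough to apply the first part to a maximizer $f$ in the definition of $\Delta_K$.
\end{proof}

To illustrate the formula, suppose that $A,A'$ have the same first $K$ moments. Then $\tau>K$, however far apart they are otherwise. If instead they differ in one eigenvalue, which moves from $\cos\theta$ to $\cos\theta'$, then $\tau\geq1/|\theta-\theta'|$. The corollary shows that these two obstacles, degree and precision, are the only ones for a pair of padded spectra. We do not know if the square is needed for general sets.

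\section{Singular Values: An Exponential Speedup}\label{sec:values}

We now return to the SVD, beginning with the eigenvalues of $A$.

\begin{theorem}\label{thm:values}
Let $d\geq2$ and $\epsilon\in(0,\frac12]$. There is a quantum algorithm which makes $\Otil(1/\epsilon)$ queries, and outputs $\hat s_1,\ldots,\hat s_d$ with $\max_i|\hat s_i-s_i|\leq\epsilon$. Every such algorithm makes $\Omega(\min\{d,1/\epsilon\})$ queries.
\end{theorem}

Thus, the eigengap and the optimal value of \eqref{eq:pca} can be estimated for all $k$ at once, to within $2\epsilon$ and $k\epsilon$ respectively, with a number of queries that does not grow with $k$.

\begin{proof}
We obtain accuracy $2\epsilon$, which suffices after rescaling $\epsilon$. Let $n=\lceil\epsilon^{-1}\ln(80d/\epsilon)\rceil$, and
\[
w(y)=\Ch_n\left(1+\frac{\epsilon^2-y^2}{2}\right)^2,\qquad
f_t(x)=\frac{\int_{-2}^{x-t}w}{\int_{-2}^{2}w}\quad\text{for }t\in[-1,1].
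\]
We have $w\leq1$ for $\epsilon\leq|y|\leq2$. Since $\Ch_n(1+a)\geq\frac12(1+\sqrt{2a})^n$ for $a\geq 0$, we also have $w\geq e^{n\epsilon}/4$ for $|y|\leq\epsilon/2$. So on $[-1,1]$, the polynomial $f_t$ is increasing with values in $[0,1]$. It is at most $1/(10d)$ for $x\leq t-\epsilon$, and at least $1-1/(10d)$ for $x\geq t+\epsilon$.

Apply the second part of \thmref{thm:alg} with $K=4n+1$ and $\eta=1/10$, and let $n_t$ be the integer nearest to $\hat t(f_t)$. Then for all $t$,
\[
\#\{i:s_i\geq t+\epsilon\}~\leq~n_t~\leq~\#\{i:s_i>t-\epsilon\}.
\]
Let $\hat s_i$ be the largest $t\leq1$ in the grid $-1,-1+\epsilon,\ldots$ with $n_t\geq i$, or $-1$ if there is none. The two inequalities give $|\hat s_i-s_i|\leq2\epsilon$.

For the lower bound, let $N$ be the largest odd integer with $N<1/\epsilon$ and $2N\leq d$. Let $Z$ consist of two copies of each $z_j=\cos(\pi j/N)$, $0\leq j\leq N$, and $d-2N$ more copies of $-1$. The $N$-th largest element of $Z-2[z_j]$ is $-\sin(\pi/2N)\leq-1/N$ if $j<N/2$, and is $\sin(\pi/2N)$ otherwise. Accept if $\hat s_N>0$. By \lemref{lem:pair} in \secref{sec:proofs}, $P(Z-2[z_j])=Q(\pi j/N)$ for an even trigonometric polynomial $Q$ of degree at most $4T$. It lies in $[0,1]$ at all multiples of $\pi/N$, and changes by at least $1/3$ between two consecutive ones. If $4T\leq N/\pi$, Bernstein's inequality first gives $\norm{Q}_\infty\leq2$, and then $1/3\leq8\pi T/N$. In either case $T=\Omega(N)$.
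\end{proof}

For comparison, we record the classical cost. The argument is an application of the Wishart technique of \cite{bhsw}.

\begin{theorem}\label{thm:classical}
Let $d$ be sufficiently large and $k+1\leq d/4$. A classical randomized algorithm that estimates $s_k$ to within $1/200$, for all $0\preceq A\preceq I$, makes $\Omega(k)$ queries, even in exact arithmetic.
\end{theorem}

\begin{proof}
Let $A=GG^\top/(4d)$, where $G$ is a $d\times m$ standard Gaussian matrix and $m\in\{k-1,k+1\}$. With probability at least $1-2e^{-d/32}$, the nonzero eigenvalues of $A$ lie in $[1/64,1]$ \cite{ds}. So the algorithm determines $m$.

By rotation invariance we may take the first query to be $\be_1$. Then $GG^\top\be_1=(\xi^2,\xi\mathbf g)$, and the Schur complement of the first entry is $G'G'^\top$. Here $\xi^2\sim\chi^2_m$, the vector $\mathbf g$ and the $(d-1)\times(m-1)$ matrix $G'$ are standard Gaussian, and all three are independent. Further queries are equivalent to queries to $G'G'^\top$. By induction, $T$ queries depend on $m$ only through independent variables with laws $\chi^2_m,\ldots,\chi^2_{m-T+1}$. The density ratio of $\chi^2_{a+2}$ to $\chi^2_a$ is $x/a$, whose second moment is $1+2/a$. For $T\leq k/100$, the total variation distance between the two cases is therefore at most $\frac12(e^{2/99}-1)^{1/2}<0.1$, and $m$ cannot be determined.
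\end{proof}

\section{Singular Vectors: The Optimality of Block Lanczos}\label{sec:vectors}

In view of \thmref{thm:values}, one might hope to remove the factor $k$ from \eqref{eq:lanczos} as well. This turns out to be impossible. We use the error measure of \cite{shamir}.

\begin{theorem}\label{thm:vectors}
There is a numerical constant $c>0$ such that the following holds for all $d\geq1/c$, $k\leq d/2$, $\lambda\in(0,\frac12]$ and $\epsilon\in(0,c]$. Suppose that for every $0\preceq A\preceq I$ with $s_k-s_{k+1}\geq\lambda$, a quantum algorithm outputs a $d\times k$ matrix $W$ with orthonormal columns and
\[
k-\norm{V_k^\top W}_F^2\leq\epsilon.
\]
Then its number of queries is at least
\[
c\cdot\min\left\{d~,~\frac{k}{\sqrt\lambda}\log\left(\frac{1+d\sqrt\lambda/k}{\epsilon}\right)\right\}.
\]
\end{theorem}

This matches \eqref{eq:lanczos} up to a constant if $k/\sqrt\lambda\leq d^{0.99}$, if $k/\sqrt\lambda\geq d$, or if $\epsilon\leq d^{-0.01}$. In the remaining range the gap is at most logarithmic. The classical bound of \cite{ser} applies to a weaker notion of success, but it requires large $d$ and has no dependence on $\epsilon$.

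The proof appears in \subsecref{subsec:vectors}. Since counting eigenvalues is cheap, the factor $k$ needs another source. We use the fact that a correct algorithm is \emph{reproducible}: independent runs return nearly the same subspace. If the top eigenvalue has multiplicity $k+2$ instead, this happens with probability exponentially small in $k$. We show that a gap this large between two probabilities requires many queries.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of \thmref{thm:main}}\label{subsec:main}

For $2\pi$-periodic functions, norms, convolutions and the inner product $\inner{\cdot,\cdot}$ are taken with respect to $d\theta/2\pi$. The even trigonometric polynomials of degree $n$ are the functions $f(\cos\theta)$ with $\deg f=n$. We use two classical facts (see \cite{dl}):
\begin{itemize}
\item \emph{Bernstein's inequalities.} A trigonometric polynomial $Q$ of degree at most $n$ satisfies $\norm{Q'}_\infty\leq n\norm{Q}_\infty$ and $|Q(\theta+iy)|\leq e^{n|y|}\norm{Q}_\infty$.
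\item \emph{Favard's theorem.} Let $G$ be periodic with $G^{(j-1)}$ absolutely continuous, and $p\in\{1,\infty\}$. Then some trigonometric polynomial of degree at most $n$ is within $\frac\pi2\norm{G^{(j)}}_p/(n+1)^j$ of $G$ in $L^p$.
\end{itemize}

\subsubsection{Auxiliary Lemmas}

Fix a $T$-query algorithm, and let $r=4T$. Call a continuous function $\psi:[-1,1]\to\mathbb C\setminus\{0\}$ \emph{admissible} if $\psi^{-2}$ is a polynomial of degree at most $r$. For a spectrum $\Lambda$ of the algorithm's input dimension, let
\[
\Psi_\Lambda(\psi)=\prod_{s\in\Lambda}\psi(s).
\]

\begin{lemma}\label{lem:transfer}
Let $\sigma$ be a finite signed measure on spectra. If $\int\Psi_\Lambda(\psi)\,d\sigma(\Lambda)=0$ for every admissible $\psi$, then $\int P(\Lambda)\,d\sigma(\Lambda)=0$.
\end{lemma}

\begin{proof}
By linearity we may fix the classical randomness. Expand every query as in \eqref{eq:query}, in both the final state and its adjoint. The acceptance probability becomes a finite sum of terms $G(AE)$, where $G$ is a bounded Borel function and $E$ is a fixed matrix with $t\leq2T$ orthonormal columns. It is enough to treat one term, with $A=ODO^\top$, $D=\mathrm{diag}(\Lambda)$ and $O$ Haar distributed.

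The law of $AE$ is invariant under the orthogonal maps that fix $E$. We may therefore average $G$ over these maps, after which $G(AE)$ depends only on the pair $(E^\top AE,E^\top A^2E)$. Let $Y$ be a standard Gaussian matrix of the same shape as $E$. Since $Y(Y^\top Y)^{-1/2}$ has the law of $O^\top E$, this pair is distributed as a fixed function of
\[
M_\Lambda=\big(Y^\top Y,~Y^\top DY,~Y^\top D^2Y\big).
\]
So it suffices to show that the signed measure $\int\mathrm{Law}(M_\Lambda)\,d\sigma(\Lambda)$ has zero Fourier transform.

Let $S_0,S_1,S_2$ be real symmetric $t\times t$ matrices, and $S(z)=S_0+zS_1+z^2S_2$. The rows of $Y$ are independent, so
\[
\E\exp\Big(\frac i2\sum_{a=0}^2\Tr(S_aY^\top D^aY)\Big)=\Psi_\Lambda(\psi),
\quad\text{where}\quad
\psi(z)=\E_{\by\sim N(0,I_t)}\,e^{\frac i2\by^\top S(z)\by}.
\]
This $\psi$ is continuous, and $\psi(z)^{-2}=\det(I-iS(z))$ is a polynomial of degree at most $2t\leq r$. Hence $\psi$ is admissible, and the integral against $\sigma$ vanishes.
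\end{proof}

\begin{lemma}\label{lem:pair}
Let $Z$ be a multiset in $[-1,1]$ with two more elements than the input dimension. On the values $z$ that occur at least twice in $Z$, the function $z\mapsto P(Z-2[z])$ agrees with a polynomial of degree at most $4T$.
\end{lemma}

\begin{proof}
We have $\Psi_{Z-2[z]}(\psi)=\psi(z)^{-2}\prod_{s\in Z}\psi(s)$. So if real coefficients $c_z$ annihilate all polynomials of degree at most $r$, then $\sum_zc_zP(Z-2[z])=0$ by \lemref{lem:transfer}. The claim follows by linear duality.
\end{proof}

Let $\mathcal J_n\geq0$ be the Fej\'er kernel, with Fourier coefficients $\max\{0,1-|\ell|/n\}$, and let $\VP_n=2\mathcal J_{2n}-\mathcal J_n$ be the de la Vall\'ee Poussin kernel. Its coefficients lie in $[0,1]$, equal $1$ for $|\ell|\leq n$, and vanish for $|\ell|\geq2n$. Also, $\norm{\VP_n}_1\leq3$ and $\norm{\VP_n}_\infty\leq3n$.

\begin{lemma}\label{lem:kernel}
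For $0\leq j<4n$, let $\alpha_j=\pi j/(2n)$ and $\omega_j(\theta)=\VP_n(\theta-\alpha_j)/(4n)$. For every trigonometric polynomial $Q$ of degree at most $n$, and all $b\geq0$ and $\theta$,
\[
Q=\sum_jQ(\alpha_j)\omega_j,\qquad
\sum_j|\omega_j^{(b)}(\theta)|\leq3(2n)^b,\qquad
\sum_j|Q(\alpha_j)|\leq12n\norm{Q}_1.
\]
\end{lemma}

\begin{proof}
Averaging over the $\alpha_j$ integrates trigonometric polynomials of degree below $4n$ exactly. Applied to $Q=\VP_n*Q$, this gives the first claim. Applied to $|\VP_n|\leq2\mathcal J_{2n}+\mathcal J_n$, it gives the second for $b=0$. For general $b$, apply Bernstein's inequality to the sums $\sum_j\pm\omega_j$. The third claim follows from $Q=\VP_n*Q$ and the case $b=0$.
\end{proof}

\begin{lemma}\label{lem:order}
Let $\bu_1,\ldots,\bu_d\in\reals^M$ have Euclidean norm at most $1$ and sum to zero. They can be ordered so that every prefix sum has $\ell_\infty$ norm $\Ocal(\log(2dM))$.
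\end{lemma}

\begin{proof}
Alweiss, Liu and Sawhney \cite{als} show that any such sequence can be given signs so that all signed prefix sums have $\ell_\infty$ norm at most $H=\Ocal(\log(2dM))$. We convert signs into an ordering in the standard way (see \cite{hs}). Take an ordering that minimizes the largest norm $H^*$ of a prefix sum, and choose signs for it. List the positive vectors in order, followed by the negative ones in reverse order. Up to sign, every new prefix sum is half the sum or half the difference of an old prefix sum and a signed one. Thus $H^*\leq(H^*+H)/2$, so $H^*\leq H$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $h$ be a real even trigonometric polynomial of degree below $2K$, with mean zero and $\norm{h}_\infty\leq\frac14$. Let $\Gamma(\phi)=\phi+\int_0^\phi h$, let $N\geq4K$, and for $1\leq j\leq N$ let $\beta_j=\pi(j-\frac12)/N$ and $\phi_j=\Gamma^{-1}(\beta_j)$. Then for every real even trigonometric polynomial $p$ of degree below $3K$,
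\[
\Big|\sum_{j=1}^N\frac{p(\phi_j)}{\Gamma'(\phi_j)}-N\inner{p,1}\Big|~\leq~12N\norm{p}_\infty e^{-N/(4K)}.
\]
\end{lemma}

\begin{proof}
The function $w=(p/\Gamma')\circ\Gamma^{-1}$ is smooth, even and periodic, with Fourier coefficients $\hat w(n)=\frac1{2\pi}\int_0^{2\pi}p(\phi)e^{-in\Gamma(\phi)}d\phi$. The sum in the lemma equals $N\sum_{s\in\mathbb Z}(-1)^s\hat w(2Ns)$, and $\hat w(0)=\inner{p,1}$. Let $y=1/(4K)$. In the strip $|\mathrm{Im}\,\phi|\leq y$, Bernstein's inequality gives $|h|\leq\frac12$ and $|p|\leq3\norm{p}_\infty$. In particular, $\mathrm{Im}\,\Gamma(\phi+iy)\geq y/2$ for real $\phi$. Shifting the contour by $\pm iy$ gives $|\hat w(n)|\leq3\norm{p}_\infty e^{-|n|/(8K)}$. It remains to sum over $s\neq0$.
\end{proof}

\subsubsection{Main Proof}

For sufficiently large integer constants $C_1$ and $C_2$, chosen in this order, let
\[
r=4T,\qquad m=C_1L,\qquad K=16rm,\qquad N=C_2KL.
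\]
Take $\alpha_j,\omega_j$ from \lemref{lem:kernel} with $n=r$. The matrix $R$ has two groups of eigenvalues. The \emph{static} group has $2m$ copies of $\cos\alpha_j$ for each $0\leq j<4r$. The \emph{movable} group is $\cos\beta_1,\ldots,\cos\beta_N$, with $\beta_j$ as in \lemref{lem:quad}. In total there are $8rm+N=\Ocal(TL^2)$ eigenvalues.

We say that a function $\Phi$ of admissible $\psi$ has \emph{weight at most $w$} if $\Phi=\int\Psi_\Lambda\,d\sigma(\Lambda)$ for some signed measure $\sigma$ of total variation at most $w$. By \lemref{lem:transfer}, the number $\val(\Phi)=\int P\,d\sigma$ does not depend on the choice of $\sigma$. It is linear in $\Phi$, and $|\val(\Phi)|\leq w$. By Fubini's theorem, it also commutes with integration over a parameter, provided that the measures depend measurably on it and have bounded total variation. This will be the case for all the explicit measures below.

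\subsubsection*{Part I: The Gradient Is Nearly a Polynomial}

Fix a spectrum $\Lambda$ that contains the static group. For admissible $\psi$, let $Q(\theta)=\psi(\cos\theta)^{-2}$, which is an even trigonometric polynomial of degree at most $r$ with no real zeros. For $1\leq n\leq m$, define
\[
\Phi_{n,\theta}=-\frac12\,\Psi_\Lambda\cdot(\log Q)^{(n)}(\theta).
\]
If $\cos\theta$ is an element of $\Lambda$, then $\Phi_{1,\theta}$ is the derivative of $\Psi_\Lambda$ with respect to that element's angle.

\begin{lemma}\label{lem:gradient}
The function $\Phi_{1,\theta}$ has weight at most $3r$. Moreover, letting $g_\Lambda(\theta)=\val(\Phi_{1,\theta})$, there is an even trigonometric polynomial $F$ of degree at most $K$ such that
\[
\norm{g_\Lambda-F'}_\infty\leq2K2^{-m}\qquad\text{and}\qquad\norm{F'}_\infty\leq13T.
\]
\end{lemma}

\begin{proof}
By \lemref{lem:kernel},
\begin{equation}\label{eq:ratio}
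\frac{Q^{(b)}(\theta)}{Q(\theta)}=\sum_j\omega_j^{(b)}(\theta)\frac{Q(\alpha_j)}{Q(\theta)},
\end{equation}
and the absolute values of the coefficients sum to at most $3(2r)^b$. Multiplying $\Psi_\Lambda$ by $Q(\alpha_j)/Q(\theta)$ turns it into $\Psi_{\Lambda+2[\cos\theta]-2[\cos\alpha_j]}$. The static group allows us to do this up to $m$ times and still have a genuine spectrum. Taking $b=1$ gives the first claim.

For higher derivatives we use Fa\`a di Bruno's formula,
\[
(\log Q)^{(n)}=\sum_{\rho}(-1)^{|\rho|-1}(|\rho|-1)!\prod_{B\in\rho}\frac{Q^{(|B|)}}{Q},
\]
where $\rho$ ranges over the partitions of $\{1,\ldots,n\}$. Substituting \eqref{eq:ratio}, we see that $\Phi_{n,\theta}$ has weight at most $\frac12(2r)^na_n$, where $a_n=\sum_\rho(|\rho|-1)!\,3^{|\rho|}$. Now $\sum_na_nx^n/n!=-\ln(1-3(e^x-1))$, which is less than $2$ at $x=1/4$. So $a_n\leq2\cdot4^nn!$, and the weight is at most $n!(8r)^n$.

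For $n<m$ we have $\Phi_{n,b}-\Phi_{n,a}=\int_a^b\Phi_{n+1,\theta}\,d\theta$, and the same identity holds after applying $\val$. Therefore $g_\Lambda^{(m-2)}$ is Lipschitz, with constant at most $m!(8r)^m\leq(K/2)^m$. By Favard's theorem, $g_\Lambda$ is within $\frac\pi2K2^{-m}$ of a trigonometric polynomial of degree at most $K$. Since $\Phi_{1,\theta}$ is odd in $\theta$, so is $g_\Lambda$, and we may take this polynomial to be odd. It is then the derivative of an even polynomial $F$. Finally, $\norm{F'}_\infty\leq3r+2K2^{-m}\leq13T$ if $C_1$ is large.
\end{proof}

\subsubsection*{Part II: A Path with Controlled Moments}

Let $\cos\theta_i$ and $\cos\theta_i'$ be the eigenvalues of $A$ and $A'$, with angles in $[0,\pi]$. We will move them one at a time, and use the movable group to cancel the resulting fluctuations in the moments. Define
\[
\kappa_\theta(\phi)=\frac{\VP_K(\phi-\theta)+\VP_K(\phi+\theta)}2,\qquad
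u_i=\kappa_{\theta_i'}-\kappa_{\theta_i},\qquad
\bar u=\frac1d\sum_{i=1}^du_i.
\]
For every even trigonometric polynomial $F$ of degree at most $K$, we have $\inner{F,\kappa_\theta}=F(\theta)$.

Sample these functions at $16K$ equally spaced points. By Parseval's identity, the samples of $\kappa_\theta$ have Euclidean norm at most $\sqrt{16K\cdot4K}=8K$, so those of $u_i-\bar u$ have norm at most $32K$. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree below $2K$ is at most twice its largest absolute sample. Hence, by \lemref{lem:order}, we can relabel the pairs $(\theta_i,\theta_i')$ so that
\begin{equation}\label{eq:prefix}
\max_{j\leq d}\Big\|\sum_{i\leq j}(u_i-\bar u)\Big\|_\infty=\Ocal(K\log(dK))=\Ocal(KL).
\end{equation}

For $t\in[0,d]$, let $\theta_i(t)$ move linearly from $\theta_i$ to $\theta_i'$ during $[i-1,i]$, and be constant otherwise. Set
\begin{equation}\label{eq:ht}
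h_t=\frac1N\Big(t\bar u-\sum_{i=1}^d\big(\kappa_{\theta_i(t)}-\kappa_{\theta_i}\big)\Big).
\end{equation}
This is an even trigonometric polynomial of degree below $2K$, with mean zero, and $h_0=h_d=0$. At integer times, $N\norm{h_t}_\infty$ is bounded by \eqref{eq:prefix}. Between them, it grows by at most $12K$. So $\norm{h_t}_\infty\leq\frac14$ throughout, if $C_2$ is large.

Let $\Gamma_t(\phi)=\phi+\int_0^\phi h_t$ and $\phi_j(t)=\Gamma_t^{-1}(\beta_j)$. Define $\Lambda_t$ to consist of the static group, the numbers $\cos\theta_i(t)$, and the numbers $\cos\phi_j(t)$. Then $\Lambda_0$ and $\Lambda_d$ are the spectra of $A\oplus R$ and $A'\oplus R$.

We will need a crude bound on the speed, where dots denote derivatives in $t$. By Bernstein's inequality, $N\norm{\dot h_t}_\infty\leq6K+6\pi K^2\leq25K^2$, so $N\norm{\dot\Gamma_t}_\infty\leq80K^2$. Since $\dot\phi_j=-\dot\Gamma_t(\phi_j)/\Gamma_t'(\phi_j)$ and $\Gamma_t'\geq3/4$,
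\begin{equation}\label{eq:speed}
\sum_i|\dot\theta_i|+\sum_j|\dot\phi_j|~\leq~120K^2.
\end{equation}

\subsubsection*{Part III: Integrating Along the Path}

Write $\Psi_{\Lambda_d}-\Psi_{\Lambda_0}$ as the integral of $\frac{d}{dt}\Psi_{\Lambda_t}$, and apply $\val$. This gives
\begin{equation}\label{eq:integral}
P(A'\oplus R)-P(A\oplus R)=\int_0^d\Big(\sum_i\dot\theta_i\,g_{\Lambda_t}(\theta_i(t))+\sum_j\dot\phi_j\,g_{\Lambda_t}(\phi_j(t))\Big)dt.
\end{equation}
We bound the integrand at a fixed non-integer $t$. Let $F(\theta)=f(\cos\theta)$ be the polynomial that \lemref{lem:gradient} provides for $\Lambda_t$. By \eqref{eq:speed}, replacing $g_{\Lambda_t}$ with $F'$ changes the integrand by at most $240K^32^{-m}$. After this replacement, the first sum is exactly
\[
\sum_i\dot\theta_iF'(\theta_i(t))=\Big\langle F,~\frac{d}{dt}\sum_i\kappa_{\theta_i(t)}\Big\rangle.
\]
The second sum is $\sum_jp(\phi_j)/\Gamma_t'(\phi_j)$, where $p=-F'\dot\Gamma_t$ is even and has degree below $3K$. Integration by parts gives $\inner{p,1}=\inner{F,\dot h_t}$, and we have $N\norm{p}_\infty\leq13T\cdot80K^2\leq17K^3$. By \lemref{lem:quad}, the second sum is within $204K^3e^{-N/(4K)}$ of $N\inner{F,\dot h_t}$.

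By \eqref{eq:ht}, the two main terms add up to
\[
\inner{F,\bar u}=\frac1d\big(\Tr f(A')-\Tr f(A)\big).
\]
Since $\deg f\leq K$ and $\Lip(f)\leq13T$, this is at most $13T\Delta_K(A,A')/d$ in absolute value. Substituting in \eqref{eq:integral},
\[
\big|P(A'\oplus R)-P(A\oplus R)\big|\leq13T\Delta_K(A,A')+dK^3\big(240\cdot2^{-C_1L}+204e^{-C_2L/4}\big).
\]
As $dK^3\leq(64C_1)^32^{6L}$, the last term is at most $1/100$ for large enough $C_1$ and $C_2$. This proves the theorem.

\subsection{Proof of \thmref{thm:alg}}\label{subsec:alg}

The first lemma rests on two classical facts: a plane rotation is a product of three shears \cite{paeth}, and a rotation of phase space multiplies the Gaussian by a phase, the zero-point phase of the harmonic oscillator (see \cite{folland}). We verify what we need directly.

\begin{lemma}\label{lem:phase}
Let $(p_u)$ be a finite family of real polynomials of degree at most $K$, bounded by $\frac12$ on $[-1,1]$, and let $\delta\in(0,\frac12)$. The map $\ket u\mapsto e^{-i\Tr p_u(A)}\ket u$ can be implemented with error at most $\delta$, using $\Ocal(K\log(d/\delta))$ queries.
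\end{lemma}

\begin{proof}
All operations are controlled on $u$, so we may fix $u$ and let $B=p_u(A)$. For functions on $\reals^d$, let $\mathcal F$ be the Fourier transform with kernel $e^{-2\pi i\inner{\bx,\by}}$, let $\mathcal C_S$ be multiplication by $e^{-\pi i\bx^\top S\bx}$, and let $g(\bx)=e^{-\pi\norm{\bx}^2}$. We claim that
\begin{equation}\label{eq:shears}
\mathcal C_{\tan B}\,\mathcal F\,\mathcal C_{\sin2B}\,\mathcal F\,\mathcal C_{\tan B}\;g~=~e^{-i\Tr B}g.
\end{equation}
In an eigenbasis of $B$ everything factorizes, so consider a single eigenvalue $b$, and let $t=\tan b\in[-1,1]$. Write $g_a(x)=e^{-\pi ax^2}$. Then $\mathcal C_sg_a=g_{a+is}$, and $\mathcal Fg_a=a^{-1/2}g_{1/a}$ when $\mathrm{Re}\,a>0$. Since $\sin2b=2t/(1+t^2)$, the five operations change $a$ as follows:
\[
1~\to~1+it~\to~\frac1{1+it}~\to~\frac1{1-it}~\to~1-it~\to~1.
\]
The accumulated factor is $(1+it)^{-1/2}(1-it)^{1/2}=e^{-ib}$, which proves \eqref{eq:shears}. We also see that every intermediate function $\varphi$ satisfies $|\varphi(\bx)|\leq e^{-\pi\norm{\bx}^2/2}$.

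To discretize, let $M$ be a power of $4$, and use the grid $M^{-1/2}\{-M/2,\ldots,M/2-1\}^d$. Let $\mathcal S\varphi$ be the vector of values of $\varphi$ on the grid, and $\mathcal P\varphi$ the vector of values of $\sum_{\bn\in\mathbb Z^d}\varphi(\cdot+\sqrt M\bn)$. The operators $\mathcal C_S$ commute with $\mathcal S$. By Poisson summation, the unitary discrete Fourier transform maps $\mathcal P\varphi$ to $\mathcal P\mathcal F\varphi$. Moreover, $\norm{\mathcal Sg}\geq1$, and for every intermediate function,
\[
\norm{\mathcal P\varphi-\mathcal S\varphi}\leq M^{d/2}\sum_{\bn\neq0}e^{-\pi M\norm{\bn}^2/8}\leq\frac\delta{10},
\]
if $M$ is a large enough constant times $d^2+\log(1/\delta)$. So the discrete version of \eqref{eq:shears} holds with error at most $\delta/2$ on the state $\mathcal Sg/\norm{\mathcal Sg}$. This state does not depend on $A$ or $u$, and we keep it in an auxiliary register.

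It remains to apply $\mathcal C_S$ for $S=\tan B$ and $S=\sin2B$. On a grid point $\bx$, we reversibly compute $\bx^\top S\bx$ to within $\delta/100$, apply the phase, and uncompute. As $\norm{B}_{sp}\leq\frac12$ and $\norm{\bx}^2\leq dM$, it is enough to use Taylor polynomials in $B$ of degree $\Ocal(\log(d/\delta))$, evaluated by Horner's rule. Each product with $B$ takes $K$ queries, using the Chebyshev recurrence. These recurrences amplify rounding errors by at most a polynomial in $K$, so $\Ocal(\log(dK/\delta))$ bits per coordinate suffice.
\end{proof}

The next lemma reads off many traces at once, following the idea of Jordan's gradient algorithm \cite{jordan}.

\begin{lemma}\label{lem:many}
Let $p_1,\ldots,p_J$ be real polynomials of degree at most $K$, with $\sum_j|p_j|\leq1$ on $[-1,1]$. For any $\eta>0$, all the traces $\Tr p_j(A)$ can be estimated to within $\eta$, with probability $1-\delta$, using $\Otil(K\lceil1/\eta\rceil)$ queries.
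\end{lemma}

\begin{proof}
Let $n=\lceil4\pi/\eta\rceil$, and let $H\geq nd$ be a power of two. Prepare the uniform superposition over $u\in\{0,\ldots,H-1\}^J$. Apply \lemref{lem:phase} $n$ times, each with error $1/(100n)$, for $p_u=-\frac1{2H}\sum_ju_jp_j$. Up to error $1/100$, the result is a product state, in which register $j$ has phases $e^{2\pi iu_j\varphi_j}$ with
\[
\varphi_j=\frac{n\Tr p_j(A)}{4\pi H}\in\left[-\tfrac14,\tfrac14\right].
\]
An inverse Fourier transform on this register gives $\varphi_j$ to within $1/H$, with probability at least $8/\pi^2$ \cite{cemm}. This gives $\Tr p_j(A)$ to within $4\pi/n\leq\eta$. Repeat $\Ocal(\log(2J/\delta))$ times and take medians.
\end{proof}

We now prove the theorem. Let $F(\theta)=f(\cos\theta)$, let $\bar F$ be its mean, and let $\ell_*=\lceil\log_2K\rceil$. Decompose $F=\bar F+\sum_{\ell=0}^{\ell_*}F_\ell$, where
\[
F_0=\VP_1*F-\bar F,\qquad F_\ell=(\VP_{2^\ell}-\VP_{2^{\ell-1}})*F\quad\text{for }\ell\geq1.
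\]
Each $F_\ell$ equals $f_\ell(\cos\theta)$ for a polynomial $f_\ell$ of degree below $2^{\ell+1}$. Convolution with $\VP_n$ fixes the polynomials of degree at most $n$, and has norm at most $3$. So by Favard's theorem, for a constant $C$,
\begin{equation}\label{eq:scales}
\norm{F_\ell}_p\leq C2^{-\ell}\norm{F'}_p\qquad\text{for }p\in\{1,\infty\}.
\end{equation}
The constant term contributes $d\bar F$ to the trace, which is known. Below, each use of \lemref{lem:many} has failure probability at most $1/(3\ell_*+3)$.

For the first part, apply \lemref{lem:many} to the single polynomial $2^\ell f_\ell/C$. This estimates $\Tr f_\ell(A)$ to within $\eta/(\ell_*+1)$ using $\Otil(2^\ell+1/\eta)$ queries. Summing over $\ell$ gives the claim.

For the second part, take $\alpha_j,\omega_j$ from \lemref{lem:kernel} with $n=2^{\ell+1}$, and define polynomials $p_{\ell,j}$ by $p_{\ell,j}(\cos\theta)=\frac12(\omega_j(\theta)+\omega_j(-\theta))$. They do not depend on $f$, and $\sum_j|p_{\ell,j}|\leq3$. By \lemref{lem:kernel} and \eqref{eq:scales},
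\[
f_\ell=\sum_jF_\ell(\alpha_j)\,p_{\ell,j},\qquad\sum_j|F_\ell(\alpha_j)|\leq24C\norm{F'}_1\leq8C\TV(f).
\]
For each $\ell$, use \lemref{lem:many} to estimate all the traces $\Tr p_{\ell,j}(A)$ to within $\eta/(8C(\ell_*+1))$. This takes $\Otil(K/\eta)$ queries in total. Substituting the estimates into the decomposition of $f$ defines the required functional $\hat t$.

\subsection{Proof of \thmref{thm:vectors}}\label{subsec:vectors}

We only use the algorithm's guarantee on matrices with eigenvalue $1$ of multiplicity $k$, and all other eigenvalues in $[0,1-\lambda]$. We may assume that its output has orthonormal columns on every input. Let $T$ be its number of queries, and define
\[
u=\frac k{\sqrt\lambda},\qquad t=\left\lceil\frac1{\sqrt\lambda}\right\rceil,\qquad n=4(4T+2kt),\qquad m=\left\lfloor\frac{d-k}{n+1}\right\rfloor.
\]
Until the last step we assume that $u,T\leq d/200$. Then $n\leq16(T+u)$, and
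\begin{equation}\label{eq:m}
m\geq\max\left\{2~,~\frac d{68(T+u)}\right\}.
\end{equation}
Let $z_j=(1-\lambda)(1+\cos(\pi j/n))/2$ for $0\leq j\leq n$. Let $Z$ be a multiset of size $d+2$, consisting of $k+2$ copies of $1$ and at least $m$ copies of each $z_j$. The spectrum $Z-2[1]$ is a valid input, whereas in $Z-2[z_j]$ the top eigenvalue has multiplicity $k+2$.

\subsubsection*{Part I: A Test of Reproducibility}

Run the algorithm on four independent Haar conjugates $O_aAO_a^\top$, and multiply the outputs by $O_a^\top$ to obtain $W_1,\ldots,W_4$. Given $A$, these are independent, and the law of each is invariant under the orthogonal matrices that commute with $A$. Write $W_a=VH_a+B_a$, where $V$ is an orthonormal basis of the eigenspace for $1$, and $V^\top B_a=0$. Let $M_{ab}=W_a^\top W_b$.

Let $p(x)=\Ch_t(\frac{2x}{1-\lambda}-1)/\Ch_t(\frac{1+\lambda}{1-\lambda})$. Then $p(1)=1$, and $|p|\leq2e^{-2}<\frac13$ on $[0,1-\lambda]$. Set $\eta=15\epsilon/\sqrt m$. The test accepts if both of the following hold:
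\begin{itemize}
\item The matrices $p(A)W_2$ and $p(A)W_4$, computed with error at most $0.01$ in spectral norm, have smallest singular value at least $0.8$.
\item The matrix $M_{13}$ is invertible, and $S=M_{24}-M_{23}M_{13}^{-1}M_{14}$ satisfies $\norm{S}_{sp}\leq\eta$.
\end{itemize}
The test makes $4T+2kt=n/4$ queries. From now on, $P$ denotes its acceptance probability.

\begin{lemma}\label{lem:yes}
$P(Z-2[1])\geq1/10$.
\end{lemma}

\begin{proof}
Condition on all four runs succeeding, which has probability at least $(2/3)^4$ and preserves independence and invariance. Then $\norm{B_a}_F^2\leq\epsilon\leq0.01$, and the $k\times k$ matrices $H_a$ have singular values in $[\sqrt{0.99},1]$. In particular, the first condition holds.

We have $M_{ab}=H_a^\top H_b+B_a^\top B_b$. Let $e\leq0.01$ be the largest of the norms $\norm{B_a^\top B_b}_{sp}$ with $a\in\{1,2\}$ and $b\in\{3,4\}$. If every $M_{ab}$ is replaced by $H_a^\top H_b$, then $S$ becomes zero. Making the four replacements one at a time shows that $\norm{S}_{sp}\leq5e$.

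By invariance, $\E[B_aB_a^\top]$ is a multiple of the identity on each eigenspace of $A$. It is supported on eigenspaces of dimension at least $m$, and its trace is at most $\epsilon$. Hence, for $a\neq b$,
\[
\E\norm{B_a^\top B_b}_F^2=\Tr\big(\E[B_aB_a^\top]\,\E[B_bB_b^\top]\big)\leq\epsilon^2/m.
\]
By Markov's inequality, $e\leq3\epsilon/\sqrt m$ with probability at least $5/9$. Finally, $(2/3)^4\cdot5/9>1/10$.
\end{proof}

\begin{lemma}\label{lem:no}
For every $j$, $P(Z-2[z_j])\leq2(2\sqrt\eta)^k$.
\end{lemma}

\begin{proof}
Now each $H_a$ is a $(k+2)\times k$ matrix. Call it \emph{good} if its smallest singular value is at least $\frac12$. For every unit vector $\bc$ we have $\norm{p(A)W_a\bc}^2\leq\norm{H_a\bc}^2+\frac19$. So the first condition forces $H_2$ and $H_4$ to be good.

If $\bv$ is uniform on the unit sphere of $\reals^{k+2}$, then its projection on a $k$-dimensional subspace is uniform in the unit ball. Comparing volumes, for every good $H$, every $\be\in\reals^k$ and every $s>0$,
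\begin{equation}\label{eq:ball}
\Pr\big(\norm{H^\top\bv-\be}\leq s\big)\leq(2s)^k.
\end{equation}

Choose $\bv$ uniformly among the unit vectors orthogonal to the range of $H_3$. By invariance, $\bv$ is uniform on the sphere, and it is independent of $W_4$. By \eqref{eq:ball}, the probability that $H_4$ is good and $\norm{H_4^\top\bv}\leq\sqrt\eta$ is at most $(2\sqrt\eta)^k$.

Suppose instead that $\norm{H_4^\top\bv}>\sqrt\eta$, and that $M_{13}$ is invertible. Let $Y=W_4-W_3M_{13}^{-1}M_{14}$, so that $S=W_2^\top Y$. Since $\bv^\top V^\top Y=\bv^\top H_4$, there is a unit vector $\bc$ for which $\by=V^\top Y\bc$ has norm greater than $\sqrt\eta$. Neither $Y$ nor $\bc$ depends on $W_2$, and
\[
S\bc=H_2^\top\by+B_2^\top Y\bc.
\]
Multiplying $H_2$ by an independent Haar orthogonal matrix, with $B_2$ fixed, does not change the law of $W_2$. So by \eqref{eq:ball}, the probability that $H_2$ is good and $\norm{S\bc}\leq\eta$ is at most $(2\eta/\norm{\by})^k\leq(2\sqrt\eta)^k$. The lemma follows by a union bound.
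\end{proof}

\subsubsection*{Part II: Extrapolating Across the Gap}

By \lemref{lem:pair}, $P(Z-2[z])$ agrees with a polynomial of degree at most $n$ on $\{1,z_0,\ldots,z_n\}$. We recover its value at $1$ by Lagrange interpolation at the $z_j$. The interpolation coefficients alternate in sign, as do the values of the shifted Chebyshev polynomial at these nodes. So their absolute values sum to
\[
\Ch_n\left(\frac{1+\lambda}{1-\lambda}\right)\leq\left(\frac{1+\sqrt\lambda}{1-\sqrt\lambda}\right)^n\leq e^{3n\sqrt\lambda}.
\]
Lemmas \ref{lem:yes} and \ref{lem:no} now give $\frac1{10}\leq2(2\sqrt\eta)^ke^{3n\sqrt\lambda}$. Using $n\leq16(T+u)$ and the definition of $\eta$,
\[
48T\sqrt\lambda~\geq~\frac k2\ln\frac{\sqrt m}{60\epsilon}-51k~\geq~\frac k4\ln\frac m\epsilon,
\]
where the last step holds if $c$ is small enough. Writing $x=T/u$, this says that $\ln(m/\epsilon)\leq192x$. By \eqref{eq:m}, and since $\ln68\leq\ln(1/\epsilon)$,
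\[
\ln\frac d{u\epsilon}~\leq~\ln\frac m\epsilon+\ln68+\ln(1+x)~\leq~385x.
\]
Thus, whenever $u\leq d/200$, we have
\begin{equation}\label{eq:final}
T\geq\min\left\{\frac d{200}~,~\frac u{385}\ln\frac d{u\epsilon}\right\},
\end{equation}
which implies the theorem in this case.

It remains to show that $T=\Omega(d)$ when $u>d/200$. The algorithm also solves the problem for any gap $\lambda'\geq\lambda$. It also solves it for rank $k'\leq k$ in dimension $d'=d-k+k'\geq d/2$. To see this, run it on $I_{k-k'}\oplus A'$, and return a $k'$-dimensional subspace of the range of $W$ that is orthogonal to the first $k-k'$ coordinates. This does not increase the error. For large $d$, we can choose $k'\leq k$ and $\lambda'\in[\lambda,\frac12]$ with $k'/\sqrt{\lambda'}\in[d/800,d/400]$, by first increasing the gap and then, if necessary, decreasing the rank. Applying \eqref{eq:final} to $d',k',\lambda'$ gives $T=\Omega(d)$, as required.

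\begin{thebibliography}{99}

\bibitem{lazysvd}
Z.~Allen-Zhu and Y.~Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. In \emph{NIPS}, 2016.

\bibitem{als}
R.~Alweiss, Y.~P. Liu, and M.~Sawhney. Discrepancy minimization via a self-balancing walk. In \emph{STOC}, 2021.

\bibitem{augustino}
B.~Augustino, S.~Chakrabarti, E.~Fontana, D.~Herman, J.~L. Kim, G.~Ozgul, and N.~Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.

\bibitem{beals}
R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf. Quantum lower bounds by polynomials. \emph{Journal of the ACM}, 48(4), 2001.

\bibitem{bhsw}
M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.

\bibitem{bkm}
V.~Braverman, A.~Krishnan, and C.~Musco. Sublinear time spectral density estimation. In \emph{STOC}, 2022.

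\bibitem{childs}
A.~M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.

\bibitem{chl}
A.~M. Childs, S.-H. Hung, and T.~Li. Quantum query complexity with matrix-vector products. In \emph{ICALP}, 2021.

\bibitem{cemm}
R.~Cleve, A.~Ekert, C.~Macchiavello, and M.~Mosca. Quantum algorithms revisited. \emph{Proceedings of the Royal Society A}, 454, 1998.

\bibitem{ds}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1. North-Holland, 2001.

\bibitem{dl}
R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{folland}
G.~B. Folland. \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.

\bibitem{garber}
D.~Garber, E.~Hazan, C.~Jin, S.~M. Kakade, C.~Musco, P.~Netrapalli, and A.~Sidford. Faster eigenvector computation via shift-and-invert preconditioning. In \emph{ICML}, 2016.

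\bibitem{glm}
V.~Giovannetti, S.~Lloyd, and L.~Maccone. A quantum algorithm for estimating the determinant. arXiv:2504.11049, 2025.

\bibitem{hs}
N.~Harvey and S.~Samadi. Near-optimal herding. In \emph{COLT}, 2014.

\bibitem{jordan}
S.~P. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Physical Review Letters}, 95:050501, 2005.

\bibitem{kong}
W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Annals of Statistics}, 45(5), 2017.

\bibitem{musco}
C.~Musco and C.~Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In \emph{NIPS}, 2015.

\bibitem{paeth}
A.~W. Paeth. A fast algorithm for general raster rotation. In \emph{Graphics Interface}, 1986.

\bibitem{shamir}
O.~Shamir. Fast stochastic algorithms for SVD and PCA: Convergence properties and convexity. arXiv:1507.08788, 2015.

\bibitem{ser}
M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.

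\bibitem{zhang}
H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.

\end{thebibliography}

\end{document}
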